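# A short complexity proof for a corrected projection and rescaling algorithm for conic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Roos and Bai [1] proposed projection and rescaling algorithms for the problem

$$\text{find } x\in L\cap\Omega,$$

where $L$ is a linear subspace and $\Omega$ is the interior of a symmetric cone of rank $r$. For feasible problems they state iteration bounds $O(r^{3/2}\Lambda)$ with a smooth perceptron or prox-mirror basic procedure and $O(\max\{r^3,r^2\Lambda\})$ with a von Neumann basic procedure, where $\Lambda=\ln(1/\delta_\infty(L\cap\Omega))$ measures the conditioning. We show that their rescaling step can destroy feasibility, already for $3\times3$ matrices. We replace that step and keep the three basic procedures and their stopping criterion. For the corrected algorithm, a short argument gives the stronger bounds $O(\sqrt r\,(1+\Lambda))$ and $O(r^2(1+\Lambda))$ on every feasible problem over any symmetric cone. On the nonnegative orthant, where the original rescaling is sound, we also prove the stated bounds for the original algorithms.

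**Keywords** Projection and rescaling · Symmetric cones · Condition measure · Iteration complexity

**Mathematics Subject Classification (2010)** 90C25 · 90C60

## 1 Introduction

Let $\Omega$ be the interior of a symmetric cone of rank $r$ in a finite-dimensional space $V$, and let $L\subseteq V$ be a subspace. This paper concerns the problem

$$\text{find } x\in L\cap\Omega. \tag{1}$$

A projection and rescaling algorithm alternates two steps. A *basic procedure* searches for a solution by a first-order method. When it finds a *cut* instead, the *main procedure* transforms $L$ and calls the basic procedure again.

Chubanov [2] introduced this scheme for the orthant, and Roos [3] sharpened the cut by using the projection onto $L^\perp$. Peña and Soheili [4] extended the scheme to symmetric cones. Their analysis is short, but it allows $O(r^2)$ smooth perceptron iterations or $O(r^4)$ von Neumann iterations per call. Lourenço et al. [5] gave another extension, analyzed through volumes and a self-concordant barrier. Kanoh and Yoshise [6] extended Roos's cut to symmetric cones, with bounds that depend on the block structure.

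Zhang, Roos and Bai [1] also use Roos's cut. Their main result [1, Theorem 2] is that the total number of basic iterations is

$$O(r^{3/2}\Lambda)\qquad\text{or}\qquad O(\max\{r^3,r^2\Lambda\}), \tag{2}$$

where $\Lambda$ is the logarithmic condition measure defined in Section 2. The first bound is for the smooth perceptron and prox-mirror procedures, and the second is for the von Neumann procedure. (The theorem lists them in the opposite order, but the text before it fixes the meaning.) As usual, $\Lambda$ in (2) is read as $1+\Lambda$. Their proof uses a Lagrangian dual to bound the length of a call, and an amortized count of "fast" and "slow" iterations across calls.

That theorem needs a correction. Section 5.2 gives a feasible semidefinite problem on which none of the printed algorithms ever finds a solution. We therefore prove (2) in two forms.

- For every symmetric cone, with only the rescaling step replaced, a feasible problem takes $O(\sqrt r(1+\Lambda))$ or $O(r^2(1+\Lambda))$ basic iterations (Theorem 1).
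- For the orthant, (2) holds for feasible problems with the original rescaling (Theorem 2).

The proof of Theorem 1 rests on one observation. Rescaling by an element $g\in\Omega\cap(e+L^\perp)$ preserves the trace on $L$, so the gains $\ln\det g$ add up to at most $\Lambda$. The stopping criterion ensures that a cut gives a constant gain, and that a long call gives a gain which grows with its length. Each call thus pays for itself. No duality, volume estimate or comparison between successive calls is needed. We also include short proofs of the convergence rates of the basic procedures, so that only textbook facts are used.

Several ingredients are known. Increasing a determinant while a linear form stays fixed on $L$ is the mechanism of the projective methods of de Ghellinck and Vial [7] and Gahinet and Nemirovski [8]. Rescalings in many directions at once appear in [5, 9, 10]. In a polyhedral setting, Hoberg and Rothvoss [9, Lemma 8] observed that the gain is large when the largest eigenvalue of the update is small. The proof of Theorem 2 is a condensed form of the amortization in [2, 3]. The step that we have not found elsewhere is the use of Roos's criterion to charge the length of a call to its own gain.

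## 2 Preliminaries

We regard $V$ as a Euclidean Jordan algebra with product $\circ$, identity $e$ and cone of squares $\overline\Omega$; see [11]. Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, and $\operatorname{tr}x=\sum\lambda_i$, $\det x=\prod\lambda_i$. The cone is self-dual for the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We use the norms $\|x\|=(\sum\lambda_i^2)^{1/2}$ and $\|x\|_\infty=\max|\lambda_i|$. We write $x=x^+-x^-$, where $x^\pm=\sum\max\{\pm\lambda_i,0\}c_i$.

Let $\Delta=\{y\in\overline\Omega:\operatorname{tr}y=1\}$. Every $y\in\Delta$ satisfies $\|y\|\le1$, $\|y-e/r\|\le1$ and $\|y\|_\infty\ge1/r$. If $x\notin\Omega$, then $\langle x,c\rangle\le0$ for some $c\in\Delta$, for instance one of the $c_i$.

For $g\in\Omega$, let $D_g$ be the quadratic representation of $g^{1/2}$. For symmetric matrices this is $D_gx=g^{1/2}xg^{1/2}$. It is an invertible self-adjoint linear map with $D_ge=g$, and

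$$D_g\Omega=\Omega,\qquad \operatorname{tr}D_gx=\langle g,x\rangle,\qquad \det D_gx=\det g\,\det x; \tag{3}$$

see [11, Propositions III.2.2 and III.4.2], applied to each simple factor.

Throughout, (1) is assumed feasible. As in [1], put

$$\delta_\infty(L\cap\Omega)=\max\{\det x:x\in L\cap\Omega,\ \|x\|_\infty=1\},\qquad \Lambda=\ln\frac1{\delta_\infty(L\cap\Omega)}.$$

Section 3 treats a single call of a basic procedure, Section 4 the rescaling, and Section 5 the total complexity.

## 3 Basic Procedure

In this section $L$ is the current subspace and $P$ is the orthogonal projection onto it. For $y\in\Delta$, set

$$z=Py,\qquad v=y-z,\qquad m=\|v\|_\infty,$$

and let $p$ be the larger and $q$ the smaller of $\operatorname{tr}v^+$ and $\operatorname{tr}v^-$. We call $y$ *cutting* if $v\ne0$ and $2q\le m$. This is the criterion $bound(y)\le\frac12$ of [1]. Define

$$g(y)=e\pm\frac{v}{2m},\qquad G(y)=\ln\det g(y),$$

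with the plus sign exactly when $\operatorname{tr}v\ge0$, and with $g(y)=e$ if $v=0$. In all cases $g(y)\in\Omega\cap(e+L^\perp)$.

**Lemma 1** *Let $y\in\Delta$ and $\eta=\sqrt r\,\|z\|$.*

(a) *If $y$ is cutting, then $20\,G(y)\ge1$.*

(b) *If $y$ is not cutting, then $1/r\le\|y\|_\infty\le3\eta$ and $1/(3\eta)\le\max\{1,20\,G(y)\}$.*

*Proof* For $s\in[0,1]$, concavity gives $\ln(1+\frac s2)\ge s\ln\frac32$ and $\ln(1-\frac s2)\ge-s\ln2$. Sum these over the eigenvalues of $\pm v/m$. If $v\ne0$ and $p\ge2q$, we obtain

$$G(y)\ge\frac{p\ln\frac32-q\ln2}{m}\ge\frac{p}{2m}\ln\frac98\ge\frac{p}{20m}. \tag{4}$$

A cutting vector has $2q\le m\le p$, which proves (a).

For (b), let $c$ be the sum of the idempotents that belong to the negative eigenvalues of $v$. Since $\langle c,y\rangle\ge0$ and $\|c\|\le\|e\|=\sqrt r$,

$$q\le\operatorname{tr}v^-=\langle c,z-y\rangle\le\eta,\qquad p\ge\operatorname{tr}v=1-\langle e,z\rangle\ge1-\eta.$$

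As $y$ is not cutting, $m\le2q\le2\eta$. Hence $\|y\|_\infty\le m+\|z\|\le3\eta$. The last claim is trivial if $\eta\ge\frac13$. Otherwise $p\ge\frac23\ge2q$, and (4) gives $20\,G(y)\ge p/m\ge1/(3\eta)$. ∎

Each basic procedure generates vectors $y_0,y_1,\ldots\in\Delta$ and trial vectors $u_0,u_1,\ldots$. It stops at the first $t$ for which $Pu_t\in\Omega$ or $y_t$ is cutting, and we then say that the call made $t$ iterations. The order of the two tests plays no role. The other exits in [1] play none either: an earlier primal solution only shortens the last call, and a feasible problem has no dual solution.

We write $z_t=Py_t$. The following three subsections recall Algorithms 1–3 of [1] and prove their known rates.

### 3.1 The Smooth Perceptron Algorithm

This procedure is due to Soheili and Peña [12]. Let $u_0=e/r$, $\mu_0=2$ and $\theta_t=2/(t+3)$. Let $w_t$ minimize $\langle Pu_t,w\rangle+\frac{\mu_t}2\|w-e/r\|^2$ over $w\in\Delta$. Starting from $y_0=w_0$, put

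$$u_{t+1}=(1-\theta_t)(u_t+\theta_ty_t)+\theta_t^2w_t,\qquad \mu_{t+1}=(1-\theta_t)\mu_t,\qquad y_{t+1}=(1-\theta_t)y_t+\theta_tw_{t+1}.$$

**Proposition 1** *If $Pu_t\notin\Omega$, then $\|z_t\|\le2/(t+1)$.*

*Proof* We use Nesterov's estimate sequences [13]. Put $a_t=t+1$ and $A_t=(t+1)(t+2)/2$, so that $\mu_t=2/A_t$ and $\theta_t=a_{t+1}/A_{t+1}$. With $y_{-1}=w_{-1}=e/r$, define $\hat y_t$ by $A_t\hat y_t=A_{t-1}y_{t-1}+a_tw_{t-1}$. The recursion then reads

$$A_ty_t=A_{t-1}y_{t-1}+a_tw_t,\qquad A_tu_t=\sum_{s=0}^ta_s\hat y_s.$$

Let $f(w)=\frac12\|Pw\|^2$. Its tangent at $\hat y_s$ is $\ell_s(w)=\langle P\hat y_s,w\rangle-f(\hat y_s)=f(w)-f(w-\hat y_s)$. The function

$$\Psi_t(w)=\|w-e/r\|^2+\sum_{s=0}^ta_s\ell_s(w)$$

is minimized over $\Delta$ at $w_t$. We claim that $\Psi_t(w_t)\ge A_tf(y_t)$, which is trivial for $t=-1$. Strong convexity of $\Psi_{t-1}$, induction and $f\ge\ell_t$ give

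$$\Psi_t(w_t)\ge A_{t-1}f(y_{t-1})+\|w_t-w_{t-1}\|^2+a_t\ell_t(w_t)\ge A_t\ell_t(y_t)+\|w_t-w_{t-1}\|^2.$$

Since $y_t-\hat y_t=(a_t/A_t)(w_t-w_{t-1})$ and $a_t^2\le2A_t$, the last term is at least $A_tf(y_t-\hat y_t)$. This proves the claim.

Now take $c\in\Delta$ with $\langle Pu_t,c\rangle\le0$. Then $A_tf(y_t)\le\Psi_t(c)\le\|c-e/r\|^2\le1$, so $\|z_t\|^2\le2/A_t\le4/(t+1)^2$. ∎

### 3.2 The Prox-Mirror Algorithm

This is Nemirovski's method [14], applied to feasibility problems in [15]. Let $B$ be the unit ball of $V$, let $\Pi$ be the Euclidean projection onto $Z=B\times\Delta$, and let $F(u,y)=(-Py,Pu)$. Starting from $\zeta_0=(u_0,y_0)=(0,e/r)$, put

$$\omega_t=\Pi(\zeta_t-\tfrac12F\zeta_t),\qquad \zeta_{t+1}=\Pi(\zeta_t-\tfrac12F\omega_t),\qquad (u_{t+1},y_{t+1})=\frac1{t+1}\sum_{s=0}^t\omega_s.$$

**Proposition 2** *If $Pu_t\notin\Omega$, then $\|z_t\|\le4/(t+1)$.*

*Proof* Write $\zeta,\omega,\zeta'$ for $\zeta_s,\omega_s,\zeta_{s+1}$, and let $\xi\in Z$. The optimality conditions of the two projections, and the bound $\|F\|\le1$, give

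$$\begin{aligned}
\langle F\omega,\zeta'-\xi\rangle&\le\|\zeta-\xi\|^2-\|\zeta-\zeta'\|^2-\|\zeta'-\xi\|^2,\\
\langle F\zeta,\omega-\zeta'\rangle&\le\|\zeta-\zeta'\|^2-\|\zeta-\omega\|^2-\|\omega-\zeta'\|^2,\\
\langle F(\omega-\zeta),\omega-\zeta'\rangle&\le\|\zeta-\omega\|^2+\|\omega-\zeta'\|^2.
\end{aligned}$$

Add these inequalities, use $\langle F\omega,\omega\rangle=0$, and sum over $s<t$. For $\xi=(b,c)$ the result is

$$t\,(\langle z_t,b\rangle-\langle Pu_t,c\rangle)\le\|\zeta_0-\xi\|^2\le2.$$

Choose $b\in B$ and $c\in\Delta$ with $\langle z_t,b\rangle=\|z_t\|$ and $\langle Pu_t,c\rangle\le0$. Then $t\|z_t\|\le2$. Together with $\|z_t\|\le1$, this proves the bound. ∎

### 3.3 The Von Neumann Algorithm

Here $u_t=y_t$, and $y_0\in\Delta$ is arbitrary. An iteration picks $c\in\Delta$ with $\langle z_t,c\rangle\le0$ and lets $y_{t+1}$ minimize $\|Py\|$ on the segment $[y_t,c]$. In [1], $c$ is an average of idempotents of $z_t$, but any such choice will do.

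**Proposition 3** *Each iteration increases $\|z_t\|^{-2}$ by at least $1$. Hence $\|z_t\|^2\le1/(t+1)$.*

*Proof* Let $\phi=\|z_t\|^{-2}$, which is finite by Lemma 1(b). Comparison with the point $(\phi y_t+c)/(\phi+1)$ gives

$$\|z_{t+1}\|^2\le\frac{\phi^2\|z_t\|^2+1}{(\phi+1)^2}=\frac1{\phi+1}.$$

The second claim follows from $\|z_0\|\le1$. ∎

By Lemma 1(b), a non-cutting vector has $\|z\|\ge1/(3r^{3/2})$. Propositions 1–3 therefore show that every call stops.

## 4 Main Procedure

The following algorithm differs from Algorithms 4 and 5 of [1] only in the rescaling made in Step 4. The von Neumann procedure may be restarted from any point of $\Delta$, so a warm start as in [1] is allowed but not needed.

> **Algorithm 1** (corrected projection and rescaling algorithm)
>
> 1. Set $D=I$.
> 2. Run a basic procedure on the subspace $DL$. Let $t$ be its number of iterations.
> 3. If it has found $x\in DL\cap\Omega$, return $D^{-1}x$.
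> 4. Otherwise let $g$ be whichever of $g(y_t)$ and $g(y_{t-1})$ has the larger determinant, with $g=g(y_0)$ if $t=0$. Replace $D$ by $D_gD$ and go to Step 2.

By (3), a returned point solves (1). The total gain is limited by the condition measure.

**Proposition 4** *Let $L_0=L$. For $i=1,\dots,N$, let $g_i\in\Omega\cap(e+L_{i-1}^\perp)$ and $L_i=D_{g_i}L_{i-1}$. Then $\sum_{i=1}^N\ln\det g_i\le\Lambda$.*

*Proof* Let $x_0$ attain $\delta_\infty(L\cap\Omega)$, and put $x_i=D_{g_i}x_{i-1}\in L_i\cap\Omega$. By (3),

$$\operatorname{tr}x_i=\langle g_i,x_{i-1}\rangle=\operatorname{tr}x_{i-1},$$

so $\operatorname{tr}x_N=\operatorname{tr}x_0\le r$. The arithmetic-geometric mean inequality now gives $\det x_0\prod_i\det g_i=\det x_N\le1$. ∎

## 5 Complexity Analysis

**Theorem 1** *Let $\Omega$ be the interior of any symmetric cone of rank $r$, and assume $L\cap\Omega\neq\emptyset$. Algorithm 1 returns a point of $L\cap\Omega$ after at most $20\Lambda$ rescalings. The total number of basic iterations is at most*

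- *$12\sqrt r\,(1+20\Lambda)$ with the smooth perceptron or prox-mirror procedure;*
- *$9r^2(1+20\Lambda)$ with the von Neumann procedure.*

*Proof* For each call, including a successful one, form $g$ as in Step 4 and put $k=\max\{1,20\ln\det g\}$.

An unsuccessful call ends with a cutting vector, so Lemma 1(a) gives $k=20\ln\det g\ge1$. By Proposition 4 there are at most $20\Lambda$ such calls, and a successful call follows them. Applying Proposition 4 with and without the last $g$ gives

$$\sum k\le1+20\Lambda. \tag{5}$$

Consider a call with $t\ge1$ iterations. Then $y_{t-1}$ is not cutting and $Pu_{t-1}\notin\Omega$. Lemma 1(b) gives

$$\|z_{t-1}\|^{-1}\le3\sqrt r\,\min\{r,k\}.$$

For the first two procedures, Propositions 1 and 2 yield $t\le4\|z_{t-1}\|^{-1}\le12\sqrt r\,k$. For the third, Proposition 3 yields $t\le\|z_{t-1}\|^{-2}\le9r^2k$. Sum over the calls and use (5). ∎

Both bounds imply (2). If the final test of each call is counted as an iteration, as the fast iterations are in [1], the totals grow by at most $1+20\Lambda$.

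### 5.1 The Original Rescaling on the Orthant

Let $V=\mathbb R^r$ and $\Omega=\mathbb R^r_{++}$. After a cut, the algorithms of [1] choose a nonempty set $J$ of indices with $v_j\ne0$ and $|v_j|\ge2q$. They replace $L$ by $DL$, where $D$ doubles the coordinates in $J$. (This is the choice $a=1$ of their parameter. Another fixed $a\in(0,1]$ changes only the base of the logarithm below.)

The von Neumann procedure is then restarted from $D^{-1}\bar y/\operatorname{tr}(D^{-1}\bar y)$, where $\bar y=y_{t-1}$ if $t\ge1$ and $\bar y=y_0$ if $t=0$.

**Theorem 2** *Assume $L\cap\mathbb R^r_{++}\ne\emptyset$, and put $\Lambda_2=\Lambda/\ln2$. With the original rescaling, a solution is found after at most $12r^{3/2}(1+\Lambda_2)$ smooth perceptron or prox-mirror iterations, or at most $10r^3+19r^2\Lambda_2$ von Neumann iterations.*

*Proof* If $x\in L$, $0<x\le e$ and $j\in J$, then

$$|v_j|x_j\le\langle v^+,x\rangle=\langle v^-,x\rangle\le q.$$

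Thus $x_j\le\frac12$ and $Dx\le e$. Following a point that attains $\delta_\infty$, we see that there are at most $\Lambda_2$ coordinate doublings in all, and hence at most $1+\Lambda_2$ calls. Non-cutting vectors have $\|z\|^{-1}\le3r^{3/2}$, so Propositions 1 and 2 give the first bound.

For the second, number the calls that make at least one iteration by $i=1,\dots,N$. Let call $i$ make $t_i$ iterations, and let $\alpha_i$ and $\beta_i$ be the values of $\|z\|^{-1}$ at its first vector and at its vector $\bar y$. Then $t_i-1\le\beta_i^2-\alpha_i^2$ by Proposition 3, and $\beta_i\le3r^{3/2}$.

Let $L$ be the subspace of call $i$, and let $D$ now be the product of the $n_i$ doublings made between calls $i$ and $i+1$. Put $\bar z=P_L\bar y$. Since $D^{-1}(\bar y-\bar z)\perp DL$,

$$\|P_{DL}D^{-1}\bar y\|\le\|\bar z\|,\qquad \operatorname{tr}(D^{-1}\bar y)\ge1-n_i\|\bar y\|_\infty.$$

Lemma 1(b) gives $\|\bar y\|_\infty\le3\sqrt r\|\bar z\|$. Hence $\alpha_{i+1}\ge\beta_i-3\sqrt r\,n_i$, and

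$$\beta_i^2-\alpha_{i+1}^2\le2\beta_i(\beta_i-\alpha_{i+1})\le18r^2n_i.$$

Summing, $\sum t_i\le N+9r^3+18r^2\Lambda_2$. Finally, $N\le1+\Lambda_2$. ∎

### 5.2 Comparisons with the Algorithm of Zhang, Roos and Bai [1]

For a general cone, [1] rescales by $x\mapsto g\circ x$ with $g=e+a\sum_{j\in J}c_j$. Here $0<a\le1$, the $c_j$ are the idempotents of $v$, and $J$ is chosen from the eigenvalues of $v$ as in Section 5.1. The justification in [1, Lemma 2 and Proposition 4] treats a solution $x$ as if it had the same Jordan frame as $v$. The next example shows that the conclusion fails. It is not needed for Theorems 1 and 2.

**Proposition 5** *For the cone of $3\times3$ positive definite matrices there is a feasible problem on which Algorithms 4 and 5 of [1] never find a solution, with any of the three basic procedures and any admissible $a$ and $J$.*

*Proof* Let

$$v=\tfrac19\operatorname{diag}(10,4,-1),\qquad z=e-v=\tfrac19\operatorname{diag}(-1,5,10),\qquad h=(4,3,14)^\top.$$

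For $\varepsilon>0$ put $x_\varepsilon=hh^\top+\varepsilon\operatorname{diag}(1,1,14)\in\Omega$ and $L=\operatorname{span}\{z,x_\varepsilon\}$. Both $z$ and $x_\varepsilon$ are orthogonal to $v$, so $Pe=z$.

The first vector $y_0$ is $e/3$, or $\frac{34}{81}e-\frac16z$ for the smooth perceptron. In each case $y_0-Py_0$ is a positive multiple of $v$, so $y_0$ is cutting, while $Pu_0\notin\Omega$. The first rescaling has $\emptyset\neq J\subseteq\{1,2\}$. It therefore uses $g=\operatorname{diag}(g_1,g_2,1)\ne e$ with $g_1,g_2\in[1,2]$.

Suppose that $X=g\circ(\alpha z+\beta hh^\top)$ is positive semidefinite. For $w\perp h$ we have $w^\top Xw=\alpha\,w^\top gzw$. The choices $w=(3,-4,0)^\top$ and $w=(7,0,-2)^\top$ give

$$\alpha(80g_2-9g_1)\ge0,\qquad \alpha(40-49g_1)\ge0,$$

so $\alpha=0$. The vectors $gh$ and $h$ are linearly independent, so $g\circ hh^\top$ is indefinite and $\beta=0$. By compactness of the circle $\alpha^2+\beta^2=1$, it follows that $(g\circ L)\cap\Omega=\emptyset$ for all sufficiently small $\varepsilon>0$.

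Later rescalings cannot restore feasibility. Indeed, let $g'$ and $g'\circ x$ be positive definite, and let $xw=\lambda w$ with $w\neq0$. Then $0<w^\top(g'\circ x)w=\lambda\,w^\top g'w$, so $x$ is positive definite too. ∎

Using $D_g$ with the original $g$, the type of rescaling adopted in [6], preserves feasibility. It does not restore the growth of $\delta_\infty$ on which the proof in [1] depends. Let $L$ be spanned by $\left(\begin{smallmatrix}1&s\\s&2\end{smallmatrix}\right)\oplus(1)$ with $0<s<\sqrt2$. The cut $v=\operatorname{diag}(2,-1,0)\in L^\perp$ gives $g=\operatorname{diag}(2,1,1)$. As $s\to\sqrt2$, the factor by which $D_g$ changes $\delta_\infty$ tends to $2(3/4)^3<1$. This is why Algorithm 1 also changes $g$. We make no claim about the complexity of the variant that keeps it.

## 6 Conclusion

With a trace-preserving rescaling, the iteration bounds stated in [1] hold in a stronger form for feasible problems over every symmetric cone. Besides the rates of the basic procedures, the proof needs only Lemma 1 and the arithmetic-geometric mean inequality. The original rescaling satisfies the stated bounds on the orthant, but fails for semidefinite problems.

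Like [1, Theorem 2], our theorems count basic iterations and not the cost of updating the projection. The corrected rescaling generally acts in all eigendirections, so it gives up the low-rank updates available on the orthant. We also claim no advantage over the projective methods [7, 8], which rescale after every projection. Our results concern the basic procedures of [1], run until their own stopping criterion is met.

## References

1. Zhang W, Roos K, Bai Y. An improved projection and rescaling algorithm for conic feasibility problems. Preprint, Optimization Online.
2. Chubanov S. A polynomial projection algorithm for linear feasibility problems. Mathematical Programming, 2015, 153(2): 687–713.
3. Roos K. An improved version of Chubanov's method for solving a homogeneous feasibility problem. Optimization Methods and Software, 2018, 33(1): 26–44.
4. Peña J, Soheili N. Solving conic systems via projection and rescaling. Mathematical Programming, 2017, 166: 87–111.
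5. Lourenço B F, Kitahara T, Muramatsu M, Tsuchiya T. An extension of Chubanov's algorithm to symmetric cones. Mathematical Programming, 2019, 173: 117–149.
6. Kanoh S, Yoshise A. A new extension of Chubanov's method to symmetric cones. arXiv:2110.09854.
7. de Ghellinck G, Vial J-P. A polynomial Newton method for linear programming. Algorithmica, 1986, 1: 425–453.
8. Gahinet P, Nemirovski A. The projective method for solving linear matrix inequalities. Mathematical Programming, 1997, 77: 163–190.
9. Hoberg R, Rothvoss T. An improved deterministic rescaling for linear programming algorithms. arXiv:1612.04782.
10. Dadush D, Végh L A, Zambelli G. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.
11. Faraut J, Korányi A. Analysis on Symmetric Cones. Oxford University Press, 1994.
12. Soheili N, Peña J. A primal–dual smooth perceptron–von Neumann algorithm. In: Discrete Geometry and Optimization. Springer, 2013: 303–320.
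13. Nesterov Y. Smooth minimization of non-smooth functions. Mathematical Programming, 2005, 103(1): 127–152.
14. Nemirovski A. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004, 15(1): 229–251.
15. Yu A W, Kılınç-Karzan F, Carbonell J. Saddle points and accelerated perceptron algorithms. International Conference on Machine Learning, 2014: 1827–1835.
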